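\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\naturals}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\splits}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tb}{\bar t}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\Large\bf Throughput Optimal Distributed Traffic Signal Control\\
under Equilibrium Route Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a distributed traffic signal controller that attains the capacity region of a centrally routed road network when drivers with many origins and destinations choose their own routes. Each movement has a first-in-first-out lane of unlimited storage, and a signal may hold vehicles at red. Suppose that the mean demand is strictly inside the capacity region, that demand and traffic states average out at a polynomial rate, and that no driver could in hindsight have saved more than a constant plus a sublinear power of the travel time. For a finite demand period, we prove that the queues in every such equilibrium obey a bound that does not depend on the length of the period. For demand that never ends, every such equilibrium is stable once we add a one-bit network-wide alarm that temporarily closes the entries. The alarm is raised only finitely often.
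\end{abstract}

\section{Introduction}

Traffic signals and drivers react to one another. Signal timings determine delays, delays determine which routes are taken, and the routes determine the flows that the signals must serve. A throughput guarantee for an urban network should therefore hold when drivers are free to change routes.

Backpressure routing \cite{TE92} was adapted to traffic signals in \cite{W12,W14} and, independently, in \cite{Var13}. The main theorem of Wongpiromsarn et al.\ \cite{W14} states that a distributed choice of split plans stabilizes every arrival rate vector strictly inside the capacity region, provided that the traffic state is i.i.d. Vehicles in that model have no individual destinations, and the flows through a junction depend on the drivers only through the exogenous traffic state. Varaiya \cite{Var13} assumes fixed, known turning probabilities, and unknown ones are considered in \cite{Gre14}. Markov states are treated for communication networks in \cite{NMR05}. A recent review of the many extensions is \cite{Asif26}, which lists fixed routing probabilities among the basic assumptions of the method.

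Route choice is central to another line of work. Smith's policy $P_0$ \cite{Smi80} weights saturation flows by delays and maximizes capacity at steady-state equilibria. Smith, Liu and Mounce \cite{SLM15} extend this to day-to-day adjustment models. They also show that versions of pressure-driven control can fail to maximize capacity on a network with one junction once drivers choose routes. These results concern steady or quasi-dynamic flows. They do not cover equilibria in which each driver responds to the time-varying queues met along the way.

Such dynamic equilibria have been analyzed for networks with fixed capacities. Cominetti, Correa and Olver \cite{CCO22} prove that queues stay bounded when there is one origin, one destination and a constant inflow that does not exceed the minimum cut; see also \cite{OSV21}. A boundedness result for drivers who react to current delays, with one destination, is reported in \cite[Sec.~10.42]{Sen26}. For prescribed routes, first-in-first-out (FIFO) networks are stabilized by proportional scheduling \cite{BDW17}.

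Our objective is a guarantee of the kind given in \cite{W14} for dynamic equilibria with many origins and destinations. The controller uses no demand rates, turning ratios, destinations or tuning parameters. It attains the region that would be available if both signals and routes were chosen centrally. Traffic states need not be i.i.d.; an irreducible Markov chain suffices. The guarantee covers every approximate equilibrium. It is uniform over finite demand periods, with no communication between junctions (Theorem~\ref{thm:finite}), and it holds for an infinite period with a one-bit alarm (Theorem~\ref{thm:infinite}). To our knowledge, no earlier signal controller has such a guarantee. The controller differs from that of \cite{W14} and asks more of the equipment: each movement has its own FIFO lane, entry times are observed, and vehicles may be held at red. As in \cite{W14}, storage is unlimited.

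Several ingredients are borrowed. The choice of split plan follows $P_0$ and oldest-cell-first scheduling \cite{MMAW99}. Holding traffic to regulate its delay resembles the regulators of \cite{ZF94}. Our basic inequality is a discrete relative of Bramson's entropy argument for FIFO networks \cite{Bra96,BDW17}, and the dual function behind it appears in \cite{CCO22}. Lemma~\ref{lem:scale} is a quantitative differentiation argument in the style of \cite{Jon90}. Our contribution is the holding rule and the proof that it makes these ideas work under route choice and random inputs.

Section~\ref{sec:prelim} collects definitions and standard results, and Section~\ref{sec:prob} formulates the problem. The controller is given in Section~\ref{sec:contr} and analyzed in Section~\ref{sec:eval}. Section~\ref{sec:ex} treats constant flow rates and proves that equilibria exist in that case. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the scope of the results and open questions.

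\section{Preliminaries}
\label{sec:prelim}

Let $\naturals=\{0,1,\ldots\}$. Slot $t\in\naturals$ is the time interval $[t,t+1)$. For a sequence $x$ and an interval $I$ of slots, $x(I)=\sum_{t\in I}x(t)$. Logarithms are natural. We use the notion of stability in \cite{W14}.

\begin{definition}
\label{def:stable}
A nonnegative sequence $U$ is \emph{strongly stable} if
\[
\lim_{V\to\infty}\ \limsup_{t\to\infty}\ \frac1t\sum_{\tau=0}^{t-1}1_{[U(\tau)>V]}=0 .
\]
A network is strongly stable if its total number of vehicles is.
\end{definition}

By Birkhoff's ergodic theorem, a finite nonnegative stationary ergodic sequence is almost surely strongly stable. We also use the Azuma--Hoeffding inequality and the Kakutani--Fan--Glicksberg theorem \cite{Gli52}. The latter states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

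\section{The Traffic Signal Control Problem}
\label{sec:prob}

\subsection{Network and demand}

The finite set $\M$ of traffic movements is partitioned into sets $\M_i$, one for each junction $i$. Junction $i$ has a set $\splits_i$ of split plans, which may encode a phase sequence and minimum and maximum green times. It also has a traffic state $z_i(t)$ in a finite set, and we write $z(t)=[z_i(t)]$. Under plan $S$ and state $z_i$, movement $e\in\M_i$ can pass $\xi_e(S,z_i)\ge0$ vehicles in one slot. For each $z_i$, the set of vectors $[\xi_e(S,z_i)]_{e\in\M_i}$, $S\in\splits_i$, is nonempty and compact. Let $\xi_e(t)$ be the value selected in slot $t$, and let $\bar\xi$ be an upper bound on $\sum_e\xi_e$.

Drivers belong to finitely many classes $k$. Class $k$ has a finite nonempty set $\R_k$ of routes, for example all simple paths between an origin and a destination. A route is a sequence of at least one and at most $L$ distinct movements. The demand of class $k$ in slot $t$ is $A_k(t)\ge0$. It is admitted in slot $t$ if $t<H$, where $H\le\infty$ is the length of the \emph{demand period}; demand from slot $H$ onward is ignored. The nominal demand rates are $\lambda=[\lambda_k]$, and the nominal frequencies of the states form a probability vector $[\pi_z]$. We assume that each movement has $\xi_e>0$ for some plan and some state of positive frequency.

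The network starts empty, and $Q(t)$ is the number of vehicles in it at the start of slot $t$. Traffic may consist of individual vehicles, with integer $\xi_e$ and distinct entry times on each lane. It may also be divisible, with entry times that have no atoms. The analysis covers both cases.

\subsection{Lanes and route choice}

Movement $e$ has a FIFO lane of unlimited storage and a free-flow time of $d_e\ge1$ slots. Its operation is described by a nondecreasing real \emph{pointer} $p_e(t)$, with $p_e(0)=-d_e$ and $p_e(t)\le t-d_e$. In slot $t$ the signal releases exactly the traffic that entered the lane during $[p_e(t),p_e(t+1))$. The released amount $o_e(t)$ must not exceed $\xi_e(t)$, and the pointer stays in place if $\xi_e(t)=0$. The signal may release less than $\xi_e(t)$ by holding vehicles at red. A vehicle released in slot $t$ enters its next lane, or leaves the network, at some time in $[t,t+1)$.

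To measure what a driver could gain by switching routes, we use a weightless \emph{probe}. A probe that enters lane $e$ at a real time $u$ leaves at the end of the slot in which the pointer passes it, that is, at
\begin{equation}
\label{eq:probe}
T_e(u)=\min\{t\in\naturals: p_e(t)>u\}.
\end{equation}
This time may be infinite. For $r=(e_1,\ldots,e_q)$ let $T_r=T_{e_q}\circ\cdots\circ T_{e_1}$, and let $\ell_k=\min_{r\in\R_k}T_r$. These functions are nondecreasing.

\begin{definition}
\label{def:eq}
Suppose that a vehicle of class $k$ is admitted at time $u$ and leaves the network at time $u'\le\infty$. If $\ell_k(u)<\infty$, its \emph{regret} is $u'-\ell_k(u)$. Given $\delta\ge0$ and $0\le\beta<1$, a trajectory is a \emph{$(\delta,\beta)$-equilibrium} if every regret is at most $\delta+(\ell_k(u)-u)^\beta$.
\end{definition}

A vehicle never leaves later than a probe that starts with it on the same route. Hence regrets are nonpositive when each class has a single route, so prescribed routes are a special case. In general we make no assumption on how routes are chosen, and the choices may depend on the future.

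Our bounds are pathwise. They are expressed through the following measure of how irregular the inputs and the drivers are near a given time.

\begin{definition}
\label{def:Y}
Fix $\gamma\in[1/2,1)$. The \emph{irregularity} $Y(t)\le\infty$ is the least integer $y\ge1$ such that, for every integer $n\ge y$, the following hold with $W=[t-n,t+n]\cap[0,\infty)$ and $\sigma=n^\gamma$.
\begin{enumerate}
\item[(R1)] $|A_k(I)-\lambda_k|I||\le\sigma$ for every $k$ and every interval of slots $I\subset W$.
\item[(R2)] $|\sum_{s\in I}1_{[z(s)=z]}-\pi_z|I||\le\sigma$ for every $z$ and every such $I$.
\item[(R3)] Every vehicle whose times $u$ and $\ell_k(u)$ both lie in $W$ has regret at most $\sigma$.
\end{enumerate}
\end{definition}

\textbf{Traffic Signal Control Problem:} Choose split plans and releases from local observations so that the network is stable in every equilibrium, for every $\lambda$ strictly inside the region that central control of signals and routes could support.

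\section{Delay-based Traffic Signal Controller}
\label{sec:contr}

Define the \emph{age} of lane $e$ by $h_e(t)=t-p_e(t)$, and let $m(t)=\max_e h_e(t)$. No vehicle has been on the lane for longer than $h_e(t)$. Each lane also keeps a \emph{holding time} $g_e(t)$, with $g_e(0)=d_e$. Let
\[
\alpha(x)=1/\log\log(x+16),\qquad x\ge1 .
\]
In slot $t$, junction $i$ performs three steps.
\begin{enumerate}
\item It selects a plan $S\in\splits_i$ that maximizes $\sum_{e\in\M_i}h_e(t)\,\xi_e(S,z_i(t))$.
\item On each of its lanes it releases up to $\xi_e(t)$ vehicles, taking only those that will have spent more than $g_e(t)$ on the lane by the end of the slot. Precisely, if $\xi_e(t)>0$, it chooses $p_e(t+1)\in[p_e(t),\,t+1-g_e(t)]$ so that $o_e(t)\le\xi_e(t)$, with equality unless $p_e(t+1)=t+1-g_e(t)$.
\item It updates each holding time by
\begin{equation}
\label{eq:gate}
g_e(t+1)=\max\big\{d_e,\ g_e(t)-\alpha(g_e(t)),\ \big(1-\alpha(h_e(t+1))\big)h_e(t+1)\big\}.
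\end{equation}
\end{enumerate}
Any remaining choices are arbitrary. The junctions share a clock and exchange no messages.

The purpose of (\ref{eq:gate}) is to make a large delay behave like a price that can rise quickly but can fall only slowly. The margin between $g_e$ and $h_e$ lets ordinary fluctuations pass without raising the price.

When $H=\infty$ we add an \emph{alarm}. Let $s$ be the time of the last alarm; before the first alarm, $s$ is an arbitrary constant $s_0\ge0$. A junction raises the alarm at time $t$ if one of its lanes has
\begin{equation}
\label{eq:alarm}
h_e(t)>(s+2)^7+t/\log(t+2).
\end{equation}
The alarm is heard everywhere. No traffic is admitted during $[t,(t+2)^3)$. The traffic that waited outside is admitted in slot $(t+2)^3$, and further alarms are allowed only after that slot. Regret is measured from the time of admission.

We now record the basic properties of the controller. For $h\in\reals^\M$ define
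\[
\Psi_z(h)=\sum_i\max_{S\in\splits_i}\sum_{e\in\M_i}h_e\,\xi_e(S,z_i),
\qquad \Psi(h)=\sum_z\pi_z\Psi_z(h).
\]
These functions are convex, Lipschitz and nondecreasing in each coordinate. For $h\ge0$, the ratio of $\Psi(h)$ to $\max_e h_e$ lies between two positive constants.

\begin{lemma}
\label{lem:basic}
For all $e$ and $t$ we have $d_e\le g_e(t)\le h_e(t)$ and $g_e(t)\le h_e(t+1)\le h_e(t)+1$. If $o_e(t)<\xi_e(t)$, then $h_e(t+1)=g_e(t)$. Moreover, $\ip{\xi(t)}{h(t)}=\Psi_{z(t)}(h(t))$.
\end{lemma}

\begin{IEEEproof}
If $d_e\le g_e(t)\le h_e(t)$, then Step 2 is well defined and gives the claims about $h_e(t+1)$. All three terms in (\ref{eq:gate}) are then at most $h_e(t+1)$, which continues the induction. The last identity is Step 1 summed over the junctions.
\end{IEEEproof}

\section{Controller Performance Evaluation}
\label{sec:eval}

\subsection{The capacity region}

As in \cite{W14}, let $\Gamma=\sum_z\pi_z\,\mathit{Conv}\{[\xi_e(S_i,z_i)]:S_i\in\splits_i\text{ for all }i\}$. Its support function is $\Psi$. Let $\Lambda$ consist of all $\lambda\ge0$ for which there are route flows $x_{k,r}\ge0$ and a vector $G\in\Gamma$ with
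\[
\sum_{r\in\R_k}x_{k,r}=\lambda_k\ \text{ for all }k,\qquad
\sum_k\sum_{r\in\R_k:\,e\in r}x_{k,r}\le G_e\ \text{ for all }e .
\]
If $\lambda+\epsilon'\mathbf 1\in\Lambda$ for some $\epsilon'>0$, then $\lambda\in(1-\epsilon)\Lambda$ for some $\epsilon\in(0,1)$. We use this second form. Write $D_k(h)=\min_{r\in\R_k}\sum_{e\in r}h_e$.

\begin{lemma}
\label{lem:cap}
(a) If $\lambda\in(1-\epsilon)\Lambda$, then
\begin{equation}
\label{eq:dual}
\sum_k\lambda_kD_k(h)\le(1-\epsilon)\Psi(h)\qquad\text{for all }h\ge0 .
\end{equation}
(b) Suppose that $H=\infty$, that the demand and the states have long-run averages $\lambda$ and $\pi$, and that $\lambda\notin\Lambda$. Then the number of unfinished trips grows at least linearly, under any signal control and any routing.
\end{lemma}

\begin{IEEEproof}
The load vectors generated by route flows for $\lambda$ form a compact convex set, on which the minimum of $\ip h\cdot$ is $\sum_k\lambda_kD_k(h)$. In case (a), one of these vectors is dominated by a point of $(1-\epsilon)\Gamma$, which gives (\ref{eq:dual}).

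In case (b), the set is disjoint from the closed convex set $\Gamma-\reals_+^\M$. Separation gives $h\ge0$ with $\sum_k\lambda_kD_k(h)>\Psi(h)$. Assign to each unfinished trip the sum of $h_e$ over the rest of its route. In slot $t$ the total gains at least $\sum_kA_k(t)D_k(h)$ and loses at most $\Psi_{z(t)}(h)$. It therefore grows linearly, while each trip carries at most $L\max_eh_e$.
\end{IEEEproof}

From now on $\lambda\in(1-\epsilon)\Lambda$. Unless stated otherwise, constants in $O(\cdot)$ depend only on the network with its routes, on $\pi$ and on $\epsilon$.

\subsection{Excluding a large peak of the ages}

Let $\hat A_k(t)$ be the traffic of class $k$ admitted in slot $t$. We call $(H,\tb)$ a \emph{stopping pair} in either of two cases:
\begin{itemize}
\item $H=\tb=\infty$;
\item $H\le\tb$ are integers, nothing is admitted during $[H,\tb)$, and $Q(\tb)>0$ unless $\tb=H$.
\end{itemize}
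In the second case, $Q(t)>0$ for $H<t\le\tb$. Nothing is assumed about admissions from time $\tb$ onward, so $H$ may also be the time of an alarm. An interval $W\subset[0,\tb]$ is \emph{$\sigma$-regular} if it satisfies (R2), (R3) and
\[
\big|\hat A_k(I)-\lambda_k|I\cap[0,H)|\big|\le\sigma
\quad\text{for every $k$ and every interval of slots }I\subset W .
\]

\begin{proposition}
\label{prop:peak}
There is $\eta_0>0$, depending only on the network, $\pi$ and $\epsilon$, with the following property. Let $0<\eta\le\eta_0$ and $\sigma\ge\bar\xi+\max_ed_e$. Let $(H,\tb)$ be a stopping pair and let $t_1\le\tb$ be in $\naturals$. Put
\[
R=m(t_1),\qquad n=\lceil R/\eta^3\rceil,\qquad W=[t_1-2n,t_1+2n]\cap[0,\tb].
\]
Then the following cannot all hold.
\begin{enumerate}
\item[(P1)] $m(t)\le2R$ for all integers $t\in W$.
\item[(P2)] $W$ is $\sigma$-regular, and $\sigma\le R\exp(-\eta^{-100L})$.
\item[(P3)] $\alpha(x)\ge\eta$ for $1\le x\le2R$, and $\alpha(x)\le2\eta$ for $x\ge\sigma$.
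\item[(P4)] Either $\tb\ge t_1+n$ or $Q(\tb)\le\sigma$.
\end{enumerate}
\end{proposition}

Throughout this subsection we assume (P1)--(P4), take $\eta$ sufficiently small, and work toward a contradiction. Let $W_0=[t_1-n,t_1+n]\cap[0,\tb]$. We first show that current ages bound recent travel times. This is where the slow decay of the holding times is needed.

\begin{lemma}
\label{lem:travel}
(a) If $u\le b$ lie in $W$ and $b$ is an integer, then
\[
\min\{\ell_k(u),b\}-u\le D_k(h(b))+O\big(\eta(m(b)+b-u)+\sigma\big).
\]
(b) Let $t\in W_0$ be an integer. A vehicle of class $k$ present at time $t$ was admitted at most $D_k(h(t))+O(\eta m(t)+\sigma)$ time units earlier. Furthermore,
\begin{equation}
\label{eq:Q}
Q(t)\le(1-\epsilon/2)\Psi(h(t))+O(\sigma).
\end{equation}
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:gate}), (P3) and the initial condition, $\max\{g_e(s),\sigma\}$ is at least $(1-2\eta)h_e(s)$ and falls by at most $2\eta$ per slot. Since $g_e\le h_e$, for integers $0\le s\le b$ we get
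\begin{equation}
\label{eq:mono}
h_e(s)\le h_e(b)+O\big(\eta(m(b)+b-s)+\sigma\big).
\end{equation}
Start a probe at time $u$ on a route attaining $D_k(h(b))$. Suppose that it enters lane $e$ at a time $v<b$, and put $s=\min\{T_e(v),b\}-1$. Then $u-1\le s<b$ and $p_e(s)\le v$. The probe therefore spends $s+1-v\le h_e(s)+1$ time units on this lane before time $b$. Summing over the route and applying (\ref{eq:mono}) proves (a).

For (b), trace the vehicle backward one lane at a time. By (P1), it has spent at most $2R+1$ on each lane, so its admission time $u$ is at least $t-L(2R+1)$ and lies in $W$. By (R3), $\min\{\ell_k(u),t\}\ge t-\sigma$. Apply (a) with $b=t$, and absorb the term $O(\eta(t-u))$ into the left side. This gives the bound on $t-u$. Regularity of the admissions now yields
\[
Q(t)\le\sum_k\lambda_kD_k(h(t))+O(\eta m(t)+\sigma).
\]
Inequality (\ref{eq:Q}) follows from (\ref{eq:dual}) and $m(t)=O(\Psi(h(t)))$.
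\end{IEEEproof}

Next we find a time scale on which the pointers and the earliest arrival times are nearly affine. Set
\[
\rho=1/\lceil\eta^{-6}\rceil,\qquad \zeta=\rho^{2L+3},
\]
and fix integers $a<b$ in $W_0$. On the real interval $[a,b]$ consider the nondecreasing functions
\begin{equation}
\label{eq:fns}
p_e(u):=p_e(\lfloor u\rfloor),\qquad f_k(u):=\min\{\ell_k(u),b\}.
\end{equation}
Each increases by at most $4n$ on $[a,b]$.

\begin{lemma}
\label{lem:scale}
There is an integer $\Delta$ such that $\rho^2\Delta$ is an integer, $\sigma/\rho\le\zeta\Delta$ and $\Delta\le\rho^2R$, with the following property. All of $[a,b)$ except $O(\rho n)$ slots is covered by disjoint \emph{good blocks} $[c,c+\Delta)\subset[a,b)$, where $c\in a+\Delta\naturals$. On the closure of a good block, each function in (\ref{eq:fns}) is within $\zeta\Delta$ of its chord, and the chord has slope at most $1/\rho$.
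\end{lemma}

\begin{IEEEproof}
Let $B=2/(\rho\zeta)$, $J=\rho^{-4}\zeta^{-2}$ and $\Delta_j=B^j\lceil\sigma\rceil$ for $0\le j\le J$. We have $J=O(\eta^{-24L-60})$ and $\log B=O(\log(1/\eta))$, so (P2) gives $\Delta_J\le\rho^2R$. Discard fewer than $\Delta_J$ slots at the right end of $[a,b)$, so that the remaining length is a multiple of $\Delta_J$.

For each function, join the points of its graph above the grid $a+\Delta_j\naturals$ by line segments. Let $P_j$ be the total length of these polygonal lines. Then $P_j$ is nonincreasing in $j$, and $P_0=O(n)$. Hence $P_{j-1}-P_j=O(n/J)$ for some $j\ge1$. Take $\Delta=\Delta_j$, which satisfies the stated numerical conditions.

Blocks in which some chord has slope above $1/\rho$ have total length $O(\rho n)$. Consider any other block and one of the functions. If the function is within $\zeta\Delta/2$ of its chord at all points of the finer grid, then monotonicity puts it within $\zeta\Delta/2+\Delta/(B\rho)=\zeta\Delta$ everywhere. Otherwise, some vertex of the finer polygon is at distance at least $d=\rho\zeta\Delta/4$ from the line of the chord. The chord has length at most $l=2\Delta/\rho$, so refinement adds length at least
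\[
\sqrt{l^2+4d^2}-l\ge d^2/l=\rho^3\zeta^2\Delta/32 .
\]
Blocks of this last kind have total length $O(n/(J\rho^3\zeta^2))=O(\rho n)$.
\end{IEEEproof}

For a good block $I$, let $\mu_e(I)$ and $\mu_k(I)$ be the slopes of the chords of $p_e$ and $f_k$. Thus $1-\mu_e(I)$ is the average growth rate of $h_e$ on $I$. We bound the quantity
\[
X=\sum_{I\text{ good}}\ \sum_e o_e(I)\,\big(1-\mu_e(I)\big)
\]
from both sides. The signal rule gives the lower bound, and the route choices give the upper bound.

\begin{lemma}
\label{lem:lower}
$\displaystyle X\ge\Psi(h(b))+\frac{\eta\epsilon}{8R}\sum_{t=a}^{b-1}\Psi(h(t))-O\big(m(a)+\rho n\big)$.
\end{lemma}

\begin{IEEEproof}
Fix a good block $I=[c,c+\Delta)$. Put $w_e=1-\mu_e(I)$ and $\bar h(t)=h(c)+(t-c)w$ for all real $t$. Then $1-1/\rho\le w_e\le1$. At the integers of $[c,c+\Delta]$ we have $|h_e(t)-\bar h_e(t)|\le\zeta\Delta$, with equality of $h$ and $\bar h$ at both ends. In particular, $h$ varies by $O(\Delta/\rho)=O(\rho R)$ on the block.

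\emph{Offered service.} Let $\theta=\rho^2\Delta$ and
\[
\phi_z(t)=\big[\Psi_z(\bar h(t))-\Psi_z(\bar h(t-\theta))\big]/\theta .
\]
For $t\in I$, Lemma~\ref{lem:basic} gives $\ip{\xi(t)}{\bar h(t)}\ge\Psi_{z(t)}(\bar h(t))-O(\zeta\Delta)$. By definition, $\ip{\xi(t)}{\bar h(t-\theta)}\le\Psi_{z(t)}(\bar h(t-\theta))$. Subtracting and dividing by $\theta$, we obtain
\[
\ip{\xi(t)}w\ge\phi_{z(t)}(t)-O(\rho).
\]
Each $\phi_z$ is nondecreasing, by convexity, and $|\phi_z|=O(1/\rho)$. Summation by parts and (R2) therefore let us replace $\phi_{z(t)}(t)$ by $\sum_z\pi_z\phi_z(t)$ in the sum over $I$, with error $O(\sigma/\rho)=O(\rho\Delta)$. The new sum telescopes to $\Psi(h(c+\Delta))-\Psi(h(c))+O(\theta/\rho)$. Hence
\begin{equation}
\label{eq:offered}
\ip{\xi(I)}w\ge\Psi(h(c+\Delta))-\Psi(h(c))-O(\rho\Delta).
\end{equation}

\emph{Unused service.} Let $\iota_e=\xi_e(I)-o_e(I)$, so that $0\le\iota_e\le\bar\xi\Delta$. We claim that
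\begin{equation}
\label{eq:idle}
-w_e\iota_e\ge\frac{\eta}{4R}\,\iota_eh_e(c)-O(\rho\Delta).
\end{equation}
If $o_e(t)=\xi_e(t)$ for all $t\in I$ with $t\ge c+\rho\Delta$, then $\iota_e=O(\rho\Delta)$, and the claim follows from $w_e\le1$ and (P1).

Otherwise take such a slot $t$ with $o_e(t)<\xi_e(t)$. Let $s$ be the last integer in $(t-\rho\Delta,t]$ with $g_e(s)\ne g_e(s-1)-\alpha(g_e(s-1))$, and let $s=t-\rho\Delta$ if there is none. By Lemma~\ref{lem:basic}, (P1) and (P3),
\[
h_e(t+1)=g_e(t)\le g_e(s)-\eta(t-s).
\]
Closeness to the chord then gives
\[
w_e(t+1-s)\le g_e(s)-h_e(s)-\eta(t-s)+2\zeta\Delta .
\]
There are three cases.
\begin{itemize}
\item If $s=t-\rho\Delta$, then $g_e(s)\le h_e(s)$ and $\zeta/\rho\le\eta/8$ give $w_e\le-\eta/2$.
\item If $g_e(s)=(1-\alpha(h_e(s)))h_e(s)$ and $\eta h_e(s)\ge3\zeta\Delta$, then $g_e(s)-h_e(s)\le-3\zeta\Delta$, so $w_e\le-\eta$.
\item Otherwise $g_e(s)=d_e$ or $h_e(s)<3\zeta\Delta/\eta$. In both events $h_e(t+1)\le3\zeta\Delta/\eta$, so $\bar h_e(t+1)\le\rho^2\Delta$. Since $h_e(c)\ge0$ and $t+1-c\ge\rho\Delta$, we get $w_e\le\rho$. Also $h_e(c)=O(\rho R)$.
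\end{itemize}
In the first two cases (\ref{eq:idle}) follows from $h_e(c)\le2R$. In the third it follows from $\iota_e\le\bar\xi\Delta$.

\emph{Time spent on lanes.} Define the duration of a lane visit as its slot of release minus its slot of entry. Let $U(I)$ be the total duration of the visits that end in $I$. A visit to $e$ that ends in slot $t\in I$ lasts more than $h_e(t+1)-1\ge h_e(c)-O(\rho R)$. Thus $\ip{o(I)}{h(c)}\le U(I)+O(\rho R\Delta)$. Lemma~\ref{lem:basic}, (R2) and the small variation of $h$ on the block give
\[
\ip{\xi(I)}{h(c)}\ge\sum_{t\in I}\Psi(h(t))-O(\rho R\Delta).
\]
Subtracting these two estimates bounds $\ip{\iota}{h(c)}$ from below. With (\ref{eq:offered}) and (\ref{eq:idle}), this yields
\[
\ip{o(I)}w\ge\Psi(h(c+\Delta))-\Psi(h(c))
+\frac\eta{4R}\Big(\sum_{t\in I}\Psi(h(t))-U(I)\Big)-O(\rho\Delta).
\]

\emph{Summation.} In any slot of $[a,b)$, the increase of $\Psi(h)$ and the quantity $\eta\Psi(h)/(4R)$ are both at most $O(1)$. So the slots outside good blocks cost $O(\rho n)$, and
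\[
X\ge\Psi(h(b))-\Psi(h(a))
+\frac\eta{4R}\Big(\sum_{t=a}^{b-1}\Psi(h(t))-U([a,b))\Big)-O(\rho n).
\]
Counting vehicles at the start of each slot, and using (P1) for visits already in progress at time $a$, gives
\[
U([a,b))\le\sum_{t=a}^{b-1}Q(t)+2RQ(a).
\]
The lemma now follows from (\ref{eq:Q}) and $\sigma\le\rho R$.
\end{IEEEproof}

\begin{lemma}
\label{lem:upper}
$X\le\Psi(h(b))+O\big(m(a)+Q(b)+\rho n\big)$.
\end{lemma}

\begin{IEEEproof}
Consider a vehicle of class $k$ on route $r=(e_1,\ldots,e_q)$. Let $u_0$ be its admission time and $u_j$ the time at which it leaves $e_j$. Call the vehicle \emph{typical} if each of $u_0,\ldots,u_q$ lies in a good block, at distance at least $\rho\Delta$ from the left end. For a typical vehicle, let $\mu^0$ be the slope of the chord of $f_k$ in the block of $u_0$. For $j\ge1$, let $\mu^j$ be the slope of the chord of $p_{e_j}$ in the block of $u_j$. We first prove that
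\begin{equation}
\label{eq:cycle}
\sum_{j=0}^q(\mu^j-1)\ge-O(\rho).
\end{equation}

Put $x=\rho^{L+2}\Delta$, and define
\[
x_q=\mu^0x+4\zeta\Delta,\qquad x_{j-1}=\mu^jx_j+4\zeta\Delta\quad(j=q,\ldots,1).
\]
All slopes are at most $1/\rho$. Hence $x_j\le\rho\Delta$ for $j\ge1$, and
\[
x_0\le x\Big(\prod_{j=0}^q\mu^j+O(\rho)\Big).
\]
By (R3) and $u_q<b$, we have $f_k(u_0)\ge u_q-\sigma$. The point $u_0-x$ lies in the block of $u_0$, so
\begin{equation}
\label{eq:late}
T_r(u_0-x)\ge f_k(u_0-x)\ge u_q-\sigma-\mu^0x-2\zeta\Delta>u_q-x_q .
\end{equation}
The vehicle is released from $e_j$ in slot $\lfloor u_j\rfloor$, so $p_{e_j}(\lfloor u_j\rfloor+1)>u_{j-1}$. Closeness to the chord and $\mu^j\le1/\rho\le\zeta\Delta$ give
\[
p_{e_j}(u_j-x_j)>u_{j-1}-\mu^j(x_j+1)-2\zeta\Delta>u_{j-1}-x_{j-1}.
\]
By (\ref{eq:probe}), $T_{e_j}(u_{j-1}-x_{j-1})\le u_j-x_j$. Composing these inequalities gives $T_r(u_0-x_0)\le u_q-x_q$. Since $T_r$ is nondecreasing, (\ref{eq:late}) forces $x_0>x$. Therefore $\prod_j\mu^j\ge1-O(\rho)$, and (\ref{eq:cycle}) follows from the inequality of arithmetic and geometric means.

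Now credit every vehicle with $\mu_k(I)-1$ if it is admitted in a good block $I$, and with $\mu_e(I)-1$ whenever it is released from $e$ in a good block $I$. The total credit is $Z-X$, where
\[
Z=\sum_{I\text{ good}}\sum_k\hat A_k(I)\big(\mu_k(I)-1\big).
\]
There are $O(n)$ typical vehicles, and each has credit at least $-O(\rho)$. Any other vehicle has credit at least $-(L+1)$. If its credit is nonzero, then it is present at time $a$, or it is present at time $b$, or it is admitted or released in an exceptional slot. Here a slot of $[a,b)$ is exceptional if it is outside the good blocks or among the first $\rho\Delta$ slots of one. There are $O(\rho n)$ exceptional slots, forming $O(n/\Delta)$ intervals. By regularity and $\sigma\le\rho\Delta$, they contain $O(\rho n)$ admissions and releases. Using (\ref{eq:Q}) for $Q(a)$, we conclude that
\begin{equation}
\label{eq:XZ}
X\le Z+O\big(m(a)+Q(b)+\rho n\big).
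\end{equation}

It remains to bound $Z$. If $H\le a$, then $Z=0$. Otherwise put $b'=\min\{b,H\}$. Blocks after $H$ contribute nothing, and a block with $H$ in its interior contributes at most $O(\Delta/\rho)=O(\rho n)$. In each good block inside $[a,b')$, replacing $\hat A_k(I)$ by $\lambda_k\Delta$ costs $O(\sigma/\rho)=O(\rho\Delta)$. These blocks have total length at least $b'-a-O(\rho n)$. The increments of $f_k$ over them sum to at most $f_k(b')-a$. Thus
\[
Z\le\sum_k\lambda_k\big(f_k(b')-b'\big)+O(\rho n).
\]
If $b'=b$, the sum vanishes. If $b'=H<b$, then some vehicle is present at time $b$, and it was admitted before $H$. Lemma~\ref{lem:travel}(b) gives $b-H=O(m(b)+\sigma)$. By Lemma~\ref{lem:travel}(a) and (\ref{eq:dual}), the sum is at most
\[
(1-\epsilon)\Psi(h(b))+O(\eta m(b)+\sigma)\le\Psi(h(b))+O(\sigma).
\]
In all cases $Z\le\Psi(h(b))+O(\rho n)$, and (\ref{eq:XZ}) completes the proof.
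\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:peak}]
The term $\Psi(h(b))$ cancels between Lemmas~\ref{lem:lower} and~\ref{lem:upper}. Since $\rho n\le2\eta^3R$, all integers $a<b$ in $W_0$ satisfy
\begin{equation}
\label{eq:key}
\sum_{t=a}^{b-1}m(t)\le O(R/\eta)\,\big(m(a)+Q(b)+\eta^3R\big).
\end{equation}
Apply this first to the endpoints of $W_0$. By (P1) and (\ref{eq:Q}), the sum is $O(R^2/\eta)$. We use this estimate to select better endpoints.

If $t_1\le n$, take $a=0$, so that $m(a)\le\sigma$. Otherwise let $a$ minimize $m$ over $[t_1-n,t_1)$, so that $m(a)=O(R^2/(\eta n))=O(\eta^2R)$. If $\tb<t_1+n$, take $b=\tb$, so that $Q(b)\le\sigma$ by (P4). Otherwise let $b$ minimize $m$ over $[t_1,t_1+n)$, so that $Q(b)=O(\eta^2R)$ by (\ref{eq:Q}). For these endpoints, (\ref{eq:key}) bounds the sum by $O(\eta R^2)$.

However, $m$ increases by at most $1$ per slot. Hence $t_1-a\ge R-m(a)\ge R/2$, and $m\ge R/2$ on the $\lfloor R/2\rfloor$ slots before $t_1$. The sum is therefore at least $R^2/5$, a contradiction for small $\eta$.
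\end{IEEEproof}

\subsection{Throughput optimality}

The next lemma finds a peak near any time at which the ages are too large.

\begin{lemma}
\label{lem:select}
Let $\gamma\in[1/2,1)$. There is a constant $C$, depending only on the network, $\pi$, $\epsilon$ and $\gamma$, with the following property. Let $(H,\tb)$ be a stopping pair, let $t_0\le\tb$ be in $\naturals$, and let $y\ge1$. Suppose that $[t_0-n,t_0+n]\cap[0,\tb]$ is $n^\gamma$-regular for all integers $n\ge y$. Suppose also that either
\begin{enumerate}
\item[(i)] $\tb<\infty$ and $Q(\tb)\le\max\{\bar\xi,(\tb-t_0)^\gamma\}$, or
\item[(ii)] $\tb=\infty$ and $\limsup_{t\to\infty}m(t)(\log t)/t<\infty$.
\end{enumerate}
Then $m(t_0)+Q(t_0)\le Cy$.
\end{lemma}

\begin{IEEEproof}
Suppose that $m(t_0)>\max\{C_0,y\}$, where $C_0$ is a large constant. Define $n(R)=\lceil R/\alpha(2R)^3\rceil$. Start at $t_0$. From the current time $t$, move to an integer $t'\in[0,\tb]$ with $|t'-t|\le2n(m(t))$ and $m(t')>2m(t)$, as long as one exists. The values of $m$ more than double at each move. Summing a geometric series shows that every visited time $t$ satisfies
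\[
|t-t_0|\le4n(m(t)).
\]
In case (i) the walk ends because $\tb$ is finite. In case (ii), an infinite walk would give arbitrarily large $t$ with $t\le t_0+4n(m(t))$. This is impossible, because $m(t)$ is at most a multiple of $t/\log t$ and $n(R)=O(R(\log\log R)^3)$.

Let $t_1$ be the last time visited. Put $R=m(t_1)$, $\eta=\alpha(2R)$, $n=n(R)$ and $\sigma=(6n)^\gamma$. Condition (P1) holds because the walk has ended. The window $W$ lies in $[t_0-6n,t_0+6n]$ and $6n\ge y$, so $W$ is $\sigma$-regular. If $C_0$ is large, then $\eta\le\eta_0$, $\sigma\ge\bar\xi+\max_ed_e$, and
\[
\sqrt R\le\sigma\le R\exp\big(-(\log\log(2R+16))^{100L}\big).
\]
These inequalities give (P2) and (P3). If $\tb<t_1+n$, then $\tb-t_0<5n$, so (i) gives $Q(\tb)\le\sigma$. Hence (P4) holds too, contradicting Proposition~\ref{prop:peak}.

Thus $m(t_0)\le\max\{C_0,y\}$. Every vehicle present at $t_0$ was therefore admitted or released within the last $\max\{C_0,y\}+1$ slots. By regularity, the number of such vehicles is at most a constant times $y$.
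\end{IEEEproof}

We can now state the main results.

\begin{theorem}
\label{thm:finite}
Let $\lambda\in(1-\epsilon)\Lambda$ and $\gamma\in[1/2,1)$. There is a constant $C$, depending only on the network with its routes, $\pi$, $\epsilon$ and $\gamma$, such that the following holds for every finite $H$. Every trajectory of the controller without the alarm satisfies
\[
Q(t)\le C\,Y(t)\quad\text{for all }t\in\naturals,
\qquad m(t)\le C\,Y(t)\quad\text{for all }t\le H .
\]
\end{theorem}

\begin{IEEEproof}
Fix $t_0$. We may assume that $Y(t_0)<\infty$, and that $t_0\le H$ or $Q(t_0)>0$. If the network is eventually empty, let $\tb$ be the larger of $H$ and the last time with $Q>0$. Then $Q(\tb+1)=0$, so $Q(\tb)\le\bar\xi$. Otherwise choose $\tb\ge\max\{H,t_0\}$ so large that $(\tb-t_0)^\gamma$ exceeds the total admitted traffic. In both cases Lemma~\ref{lem:select}(i) applies with $y=Y(t_0)$.
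\end{IEEEproof}

\begin{theorem}
\label{thm:infinite}
Let $\lambda\in(1-\epsilon)\Lambda$, $\gamma\in[1/2,1)$ and $H=\infty$. On every trajectory of the controller with the alarm for which $Y(0)<\infty$, the alarm is raised only finitely often. Moreover, $Q(t)\le C'Y(t)$ for all $t$, where $C'<\infty$ may depend on the trajectory.
\end{theorem}

\begin{IEEEproof}
In this proof, constants may depend on the trajectory. Let $\gamma'=(1+\gamma)/2$. Suppose that there are infinitely many alarms, and let $s<H'$ be two consecutive ones with $s$ large.

Let $\tb$ be the last time in $[H',(H'+2)^3]$ with $Q>0$, or $H'$ if there is none. Then $(H',\tb)$ is a stopping pair. If $\tb<(H'+2)^3$, then $Q(\tb)\le\bar\xi$. Otherwise $Q(\tb)=O(H')$, which is at most $(\tb-H')^{\gamma'}$. So condition (i) of Lemma~\ref{lem:select} holds at $t_0=H'$ with exponent $\gamma'$.

On any interval of slots in $[0,H')$, the admitted traffic differs from the demand by at most the total demand through slot $(s+2)^3$, which is $O(s^3)$. Since $Y(0)\le H'$, the interval $[H'-n,H'+n]\cap[0,\tb]$ is $\sigma$-regular with
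\[
\sigma=(H'+n)^\gamma+O(s^3).
\]
This is at most $n^{\gamma'}$ for all $n\ge y$, where $y=O(s^6+(H')^{\gamma/\gamma'})$. Lemma~\ref{lem:select} gives $m(H')=O(y)$. For large $s$ this is below the threshold (\ref{eq:alarm}), so no alarm is raised at $H'$. This is a contradiction.

After the last closure, (\ref{eq:alarm}) never holds, which gives condition (ii) of Lemma~\ref{lem:select}. Admitted traffic and demand now differ by at most a constant on every interval. Hence $[t-n,t+n]\cap[0,\infty)$ is $n^{\gamma'}$-regular for the pair $(\infty,\infty)$ as soon as $n$ exceeds both $Y(t)$ and a constant. A last application of the lemma gives the bound on $Q(t)$.
\end{IEEEproof}

\begin{corollary}
\label{cor:main}
Let the traffic state be an irreducible Markov chain with stationary law $\pi$. Let the demand vectors be bounded and i.i.d.\ with mean $\lambda\in(1-\epsilon)\Lambda$. Fix $\delta\ge0$ and $0\le\beta<1$. There is a process $\bar Q$, determined by the demand and the states, that is almost surely strongly stable and satisfies $\sup_t\expect\,\bar Q(t)^j<\infty$ for all $j\ge1$, such that the following hold.
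\begin{enumerate}
\item[(a)] For every finite $H$, every $(\delta,\beta)$-equilibrium without the alarm satisfies $Q(t)\le\bar Q(t)$ for all $t$.
\item[(b)] For $H=\infty$, almost surely every $(\delta,\beta)$-equilibrium with the alarm is strongly stable.
\item[(c)] If each class has a single route, the bound in (a) also holds for $H=\infty$, without the alarm.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Choose $\gamma\in(\max\{1/2,\beta\},1)$. Condition (R3) holds for all $n$ above a constant $y_0$, because $\delta+(2n)^\beta\le n^\gamma$ for large $n$. Let $Y^A(t)$ and $Y^z(t)$ be defined like $Y(t)$, using only (R1) and only (R2), respectively. Put $\bar Q=C\max\{y_0,Y^A,Y^z\}$.

The centered demand sums are martingales with bounded increments. By the Poisson equation for a finite chain, the centered state counts are such martingales plus bounded terms. The Azuma--Hoeffding inequality and a union bound show that (R1) or (R2) fails for a given $n$ with probability at most $c_1n^2\exp(-c_2n^{2\gamma-1})$, where $c_1,c_2>0$ do not depend on $t$. This proves the moment bounds.

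Suppose first that the chain starts from $\pi$. Each of $Y^A$ and $Y^z$ is dominated by the same quantity computed from a two-sided stationary extension of its input. These dominating sequences are finite, stationary and ergodic, so $\bar Q$ is almost surely strongly stable. Every initial law is absolutely continuous with respect to $\pi$, so this holds in general.

Parts (a) and (b) follow from Theorems~\ref{thm:finite} and~\ref{thm:infinite}. For (c), fix $t$ and cut off the demand after time $t$. This leaves $Q(t)$ unchanged, and regrets remain nonpositive, so (a) applies.
\end{IEEEproof}

By Lemma~\ref{lem:cap}(b), $\Lambda$ cannot be replaced by a larger region, even by a controller that also dictates all routes.

\section{Examples}
\label{sec:ex}

Consider the constant flow rates of \cite[Sec.~VI]{W14}. A plan assigns to each phase a fraction of the slot between given lower and upper limits, and $\xi_e(S,z_i)$ is linear in $S$. Step 1 is then solved by the greedy rule of \cite{W14}, with ages in place of queue differences. Each phase first receives its minimum. The rest of the slot goes to the phases, up to their maxima, in decreasing order of age-weighted flow rate.

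In this setting we can show that the equilibria covered by our theorems exist.

\begin{proposition}
\label{prop:exist}
Suppose that traffic is divisible, flow rates are constant as above, $\xi_e\ge\xi_{\min}>0$ for all plans and states, and $A_k(t)\le A_{\max}$. There is a constant $\delta$ such that, for all demand and state sequences and every finite $H$, some trajectory of the controller without the alarm has all regrets at most $\delta$. If also $\lambda\in(1-\epsilon)\Lambda$ and the inputs satisfy (R1) and (R2) at $t=0$ for all large $n$, the same holds for $H=\infty$ with the alarm, provided that $s_0$ is large enough for these inputs.
\end{proposition}

\begin{IEEEproof}
Regard routes of different classes as distinct. Let $F=\max\{A_{\max},\bar\xi\}$, let $N$ be the number of routes, and let $\kappa=\min\{1,\xi_{\min}/(NF)\}$. For each slot $t$, take as unknowns:
\begin{itemize}
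\item the plans $S_i(t)\in\splits_i$;
\item a division $[x_{r,0}(t)]$ of each class's admitted demand among its routes;
\item the amounts $x_{r,j}(t)\in[0,F]$ released by the $j$th movement of route $r$;
\item the pointer increments $v_e(t)\in[\kappa,t+1]$.
\end{itemize}
These range over a compact convex set in the product topology.

Let the amount $x_{r,j-1}(t)$ enter the $j$th lane of $r$ uniformly over $[t,t+1)$. The increments determine $p_e$. Put $h_e(t)=\max\{d_e,t-p_e(t)\}$, and define $g_e$ by (\ref{eq:gate}). Let $N_e(t,v)$ be the amount that enters lane $e$ during $[p_e(t),p_e(t)+v)$. Let $\tilde T_e$ be the inverse of the linear interpolation of $p_e$, and let $\tilde T_r$ be the composition along $r$. All these quantities are continuous in the unknowns, and $\tilde T_e$ is $(1/\kappa)$-Lipschitz.

Map the unknowns to all new values with the following properties.
\begin{enumerate}
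\item $S_i(t)$ is a maximizer in Step 1.
\item $v_e(t)$ minimizes the convex function $v\mapsto\int_0^v(N_e(t,y)-\xi_e(t))\,dy$ over the interval from $\kappa$ to $\max\{1,h_e(t)+1-g_e(t)\}$.
\item $x_{r,j}(t)$ is the amount of route-$r$ traffic that enters the $j$th lane of $r$ between that lane's pointer positions at $t$ and $t+1$, truncated at $F$.
\item Within each class, $[x_{r,0}(t)]$ is supported on routes that minimize $\tilde T_r(t)$.
\end{enumerate}
This correspondence has a closed graph and nonempty convex values, so it has a fixed point.

At a fixed point, $N_e(t,\kappa)\le\xi_e(t)$. Hence $N_e(t,v_e(t))\le\xi_e(t)$, with equality unless $v_e(t)$ is at its upper limit. Induction on $t$ shows that no truncation changes any value and that Steps 1--3 hold. A vehicle or probe entering lane $e$ at time $u$ leaves within one time unit of $\tilde T_e(u)$. So a vehicle or probe starting on $r$ during slot $t$ finishes within $(L+1)\kappa^{-L}$ of $\tilde T_r(t)$. All regrets are thus at most $\delta=2(L+1)\kappa^{-L}$.

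For the last claim, let $H\to\infty$ and take a convergent subsequence of fixed points. Its limit is a fixed point for $H=\infty$. Apply Theorem~\ref{thm:finite} with exponent $\gamma'=(1+\gamma)/2$. As in the proof of Theorem~\ref{thm:infinite}, it bounds $m(t)$ for $t\le H$ by a multiple of $1+t^{\gamma/\gamma'}$, uniformly in $H$. The limit inherits this bound, so it never triggers (\ref{eq:alarm}) if $s_0$ is large enough.
\end{IEEEproof}

\section{Discussion}
\label{sec:disc}

The results extend the guarantee of \cite{W14} in three respects.
\begin{enumerate}
\item Route choice: Vehicles have their own destinations, and their routes respond to the delays that the signals create. Stability holds in every approximate equilibrium, so the controller does not need to select a favorable one.
\item Capacity: The benchmark is the best joint choice of routes and signals. It contains the region of every fixed division of the demand among the allowed routes.
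\item Robustness: Theorem~\ref{thm:finite} assumes no probabilistic model. It bounds the queues at each time by the irregularity of the inputs and of the drivers around that time.
\end{enumerate}

There are also limitations. Every selected plan respects the green time constraints, but Step 2 may leave part of a movement's allotted green unused while vehicles wait. Lanes are separate and unlimited, and route lengths are bounded. Drivers must be nearly optimal in hindsight, which excludes general myopic behavior. Existence of equilibria is proved only under the assumptions of Proposition~\ref{prop:exist}, apart from the case of prescribed routes. Finally, the constants are very large and the alarm schedule was chosen for ease of proof. The results identify the stability region; they are not practical delay estimates, and we report no simulations.

\section{Conclusions and Future Work}
\label{sec:concl}

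In a network of unlimited FIFO lanes, local signals that weight movements by age and let large delays decay only slowly can support every demand strictly inside the centrally routed capacity region, with drivers in approximate dynamic equilibrium and inputs that average out at a polynomial rate. No communication is needed for a finite demand period, and the queue bound is independent of its length. For an infinite period, finitely many one-bit alarms suffice.

It remains open whether the alarm can be removed for infinite demand periods with route choice. Other questions are whether the queue bound can be made polynomial in $1/\epsilon$, and whether a similar guarantee holds with finite road storage.

\end{document}
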